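# How Far Can the Information Lower Bound of Constrained Max-value Entropy Search Be Improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained max-value entropy search via information lower bound (CMES-IBO) scores a query by a lower bound $L$ on the mutual information (MI) between its function values and the optimal value. It uses only the predictive distribution at the query and $K$ sampled optimal values. We determine how much information these inputs can certify, when the bound must hold for all jointly Gaussian models, including correlated and degenerate ones. The bound $L$ is the first term of an explicit series whose sum is optimal, and consequently $\mathrm{MI}\ge-\log(1-L)$. A non-negative $K$-sample estimator can improve on $L$ by a factor of at most $c_K=\inf_{0<\lambda<1}\lambda^{-K}\log\frac1{1-\lambda}$, and this factor is attained. An estimator whose variance is always at most $v/K$ certifies at most $\frac12\log(2\pi ev)+\frac1{6v}$ nats, and the constant $2\pi e$ is asymptotically sharp. Several limits persist for independent Gaussian processes. In particular, CMES-IBO is the largest valid average of non-negative per-sample scores, and $\mathrm{MI}/L$ can approach $1$ in one dimension without constraints.

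## 1 Introduction

Bayesian optimization (BO) is used when an objective and its constraints are unknown and costly to evaluate. Max-value entropy search (MES) (Wang and Jegelka, 2017) chooses the query that is most informative about the optimal value $f_*$. The relevant MI is intractable, so every implementation replaces it by something simpler.

Takeno et al. (2022) showed that the usual entropy approximation can be negative when there are many constraints. They proposed CMES-IBO, which estimates a true lower bound $L$ on the MI. Its Monte Carlo (MC) estimator is non-negative and has variance at most $2/K$, for independent and correlated Gaussian processes (GPs) alike. The construction has since been extended to multiple objectives and fidelities, but its accuracy is not understood. Matsumoto et al. (2026), for example, name the unknown approximation error as a limitation of their method.

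There are reasons to expect a better bound. The value $L$ never exceeds one nat, and in the toy example of Takeno et al. it is about half of a numerical estimate of the MI. In this paper, we ask how much can be gained from the same inputs, and how much of the gain is compatible with non-negativity and low variance.

Our contributions are as follows. The optimality claims in items 1–3 concern bounds that hold for all jointly Gaussian models, as $L$ does.

1. We identify $L$ as the first term of a series whose sum $L_*$ is the best bound determined by the predictive distribution and the law of $f_*$. The closed form of $L_*$ extends a maximum entropy formula of Butucea et al. (2018). The series yields an explicit acquisition function that is at least CMES-IBO on every sample and is consistent for $L_*$.
2. We show that the largest factor by which a non-negative $K$-sample estimator can improve on $L$ is exactly $c_K=\log K+\log\log K+1+o(1)$. For the usual choice $K=10$, it is about $4.75$.
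3. We find the limit imposed by a variance guarantee $v/K$, with an asymptotically sharp constant. With the guarantee $2/K$ of CMES-IBO, no estimator certifies more than $1.85$ nats, however large $K$ is.
4. We construct examples with independent GPs. They show that the per-sample score of CMES-IBO is pointwise optimal, that $\mathrm{MI}\ge-\log(1-L)$ is sharp with one constraint, and that no inequality $\mathrm{MI}\ge cL$ with $c>1$ holds even without constraints.

## 2 Preliminary

A *problem* consists of a domain $\mathcal X$, a query $x\in\mathcal X$, jointly Gaussian processes $f,g_1,\dots,g_C$ with $C\ge0$, and thresholds $z_1,\dots,z_C$. The processes represent the current posterior. Their means and covariances are arbitrary and may be degenerate. A problem is *independent* if the $C+1$ processes are mutually independent.

A point is feasible if $g_c\ge z_c$ there for all $c$. Let $f_*$ be the supremum of $f$ over the feasible points, with $f_*=-\infty$ if there are none. We assume that $f_*$ is a random variable with values in $[-\infty,\infty)$. Write
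$$h_x=(f(x),g_1(x),\dots,g_C(x)),\qquad \mathrm{MI}=\mathrm{MI}(h_x;f_*),$$
$$\overline Z_x(t)=1-\Pr(x\text{ is feasible and }f(x)>t).$$
We assume that $f(x)$ has positive variance and that $\overline Z_x$ is strictly increasing. The second condition holds, for example, if $h_x$ is nonsingular, or if the problem is independent and $x$ can be feasible. Thus $\overline Z_x$ maps $[-\infty,\infty)$ bijectively onto $[u_0,1)$, where $u_0=\Pr(x\text{ is infeasible})$.

Given independent samples $\tilde f_1,\dots,\tilde f_K$ of $f_*$, the bound and estimator of Takeno et al. (2022) are
$$L=\mathbb E[-\log\overline Z_x(f_*)],\qquad \alpha^{\rm IBO}=-\frac1K\sum_{k=1}^K\log\overline Z_x(\tilde f_k).$$

We compare CMES-IBO with all rules that use the same inputs. Call a constraint *idle* if its value at $x$ is a constant above its threshold.

**Definition 2.1.** A *$K$-sample estimator* assigns to each predictive law of $h_x$ a Borel function $\psi(\tilde f_1,\dots,\tilde f_K)$, which is unchanged when idle constraints are added. It is *valid* on a class of problems if $\mathbb E\psi\le\mathrm{MI}$ for every problem in the class. If no class is named, we mean all problems.

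Logarithms are natural. The standard normal density and distribution function (CDF) are $\phi$ and $\Phi$, and $H_b$ is the binary entropy.

## 3 Optimal Information Lower Bound

### 3.1 A Series Expansion

Let $U=\overline Z_x(f_*)$, and let $F$ be its CDF. Define $V=\overline Z_x(f(x))$ if $x$ is feasible. Otherwise let $V=u_0W$, where $W$ is an independent uniform variable on $(0,1)$. Then
$$V\sim\mathrm{Unif}(0,1),\qquad V\le U,\qquad \mathrm{MI}\ge\mathrm{MI}(V;U),\tag{1}$$
where the last relation is the data processing inequality. In particular, $F(u)\le u$. We call the CDF of a law on $[u_0,1)$ *admissible* if it satisfies this inequality on $[0,1]$.

Put $\rho(u)=F(u)/u\in[0,1]$ and $\Lambda_m=\int_0^1\rho(u)^m\,du$. Since $-\log U=\int_U^1du/u$, we have $L=\Lambda_1\le1$. Define
$$L_*=\int_0^1-\log(1-\rho(u))\,du=L+\frac{\Lambda_2}2+\frac{\Lambda_3}3+\cdots.\tag{2}$$

**Theorem 3.1.**

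(a) *Every problem satisfies $\mathrm{MI}\ge L_*\ge-\log(1-L)$.*

(b) *For every predictive law and every admissible $F$, there is a problem with that predictive law, up to three added idle constraints, in which $U$ has CDF $F$ and $\mathrm{MI}=L_*$.*

The proof is in Appendix A. The problem in (b) is correlated and degenerate. Section 4.3 gives examples with independent GPs.

The gain over $L$ can be arbitrarily large. Take $C=0$, $\mathcal X=\mathbb R^2$, $x=0$, $\theta>0$ and
$$f(w)=S+\theta\bigl(\xi^\top w-\|w\|^2/2\bigr),$$
where $(S,\xi)$ is standard normal in $\mathbb R^3$. Then $f_*=S+\theta E$, where $E$ is standard exponential. Here $L_*$ equals the MI (Appendix A.1), and the MI is at least $\frac12\log(2\pi e)-\log(e\theta)$. This diverges as $\theta\to0$, whereas $L\le1$.

### 3.2 Acquisition Function

The term $\Lambda_m$ has an unbiased estimator based on the maximum of $m$ samples. Let $U_{(1)}\le\dots\le U_{(K)}$ be the sorted values of $\overline Z_x(\tilde f_k)$. For an integer $1\le M\le\sqrt K$, define
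$$\alpha_M=\alpha^{\rm IBO}+\sum_{m=2}^M\sum_{k=m}^K\frac{\binom{k-1}{m-1}}{\binom Km}\cdot\frac{\max\{U_{(k)},m^2/K\}^{1-m}-1}{m(m-1)}.\tag{3}$$
The order of the samples does not depend on $x$. Hence (3) needs no additional sample paths and only $O(KM)$ additional operations per query.

**Theorem 3.2.** *On every problem, $\alpha_M\ge\alpha^{\rm IBO}\ge0$ for all samples, and*
$$\sum_{m=1}^M\frac{\Lambda_m}m-\frac{M^2}K\le\mathbb E\alpha_M\le L_*,\qquad \mathbb V[\alpha_M]\le\frac{7M^2}K.$$
*Thus $\alpha_M$ is valid, and $\alpha_M\to L_*$ in probability if $M\to\infty$ and $M^2/K\to0$.*

The proof is in Appendix B.

### 3.3 Parallelization

Let $\mathcal H_q$ be the outputs at a fixed set $\mathcal X_q$ of pending queries. Suppose that the assumptions of Section 2 hold conditionally on $\mathcal H_q$. Applying Theorem 3.1(a) conditionally, and then Jensen's inequality, gives
$$\mathrm{CMI}(h_x;f_*\mid\mathcal H_q)\ge-\log\bigl(1-L(x\mid\mathcal X_q)\bigr),$$
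where CMI is the conditional MI and $L(x\mid\mathcal X_q)$ is the parallel bound of Takeno et al. (2022). The remaining results concern the sequential setting.

## 4 Analysis

### 4.1 Limit for Non-negative Estimators

Although $L_*/L$ is unbounded, a non-negative estimator with $K$ samples realizes only a bounded part of this gain. Define
$$c_K=\inf_{0<\lambda<1}\frac{-\log(1-\lambda)}{\lambda^K}.$$

**Theorem 4.1.** *Every valid non-negative $K$-sample estimator $\psi$ satisfies*
$$\mathbb E\psi\le c_KL\quad\text{on every problem}.$$
*The estimator $\psi_K=c_K\int_{U_{(K)}}^1u^{-K}du$ is valid and non-negative. It attains equality whenever $C=0$ and $f_*=\max\{f(x),t\}$ for a constant $t$. Moreover, $c_K=\log K+\log\log K+1+o(1)$ as $K\to\infty$.*

The proof is in Appendix C. We have $c_1=1$, $c_2\approx2.46$ and $c_{10}\approx4.75$.

The bound holds problem by problem. An estimator therefore cannot exceed this factor on selected problems by accepting poor values on others. The reason is that any law of $f_*$ occurs, with weight $\lambda$, inside the law of $f_*$ for a second problem whose MI is at most about $-L\log(1-\lambda)$. With probability $\lambda^K$, all samples from the second problem come from the first law.

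### 4.2 Limit for Low-variance Estimators

We now drop non-negativity and keep the other guarantee of CMES-IBO. Let $A(K,v)$ be the supremum of $\mathbb E\psi$ over all problems and over all valid $K$-sample estimators whose variance is at most $v/K$ on every problem.

**Theorem 4.2.** *For all $K\ge1$ and $v>0$,*
$$A(K,v)\le\frac12\log(2\pi ev)+\frac1{6v}.$$
*Conversely, $\liminf_{K\to\infty}A(K,v)\ge\frac12\log(2\pi ev)-o(1)$ as $v\to\infty$.*

The proof is in Appendix D. In particular, $A(K,2)<1.85$ for every $K$.

The acquisition function (3) comes within an additive constant of this limit. Its variance parameter is $v=7M^2$. When $C=0$ and $f_*=f(x)$, its mean is at least $\log M-1=\frac12\log v-O(1)$. Hence the order $M^2$ in Theorem 3.2 cannot be reduced.

### 4.3 Independent Gaussian Processes

An estimator that need only be valid for independent GPs has more freedom. The next theorem shows that three limits remain.

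**Theorem 4.3.**

(a) *Let $\psi$ be a non-negative one-sample estimator that is valid on independent problems. For every predictive law with independent coordinates,*
$$\psi(t)\le-\log\overline Z_x(t)\quad\text{for all }t\in[-\infty,\infty).$$

(b) *For each $\lambda\in(0,1)$, there are independent problems with $C=1$ along which $L\to\lambda$ and $\mathrm{MI}\to-\log(1-\lambda)$. Moreover, among non-negative $K$-sample estimators valid on independent problems with $C\le1$, the largest mean on the unconstrained problem $f_*=f(x)\sim\mathcal N(0,1)$ is exactly $c_K$.*

(c) *Let $C=0$, $\mathcal X=[0,1]$, $x=1$ and*
$$f(s)=sS+(1-s)R+H_b(s)/\beta,$$
*where $S\sim\mathcal N(0,1)$ and $R\sim\mathcal N(2\beta,1)$ are independent. Then $\mathrm{MI}/L\to1$ as $\beta\to\infty$.*

The proof is in Appendix E. By (a), every valid average of a non-negative per-sample score is at most $\alpha^{\rm IBO}$ on every sample. The truncated normal distribution behind CMES-IBO was chosen for tractability, and (a) shows that it is also optimal among such rules. A non-negative improvement has to combine samples, as (3) does. Part (c) shows that the factor of two seen in the toy example is not a general property of Gaussian models.

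## 5 Related Work

Perrone et al. (2019) extended MES to one constraint. Takeno et al. (2022) obtained $L$ from the variational inequality of Barber and Agakov (2003). Their construction was adapted to Pareto frontiers by Qing et al. (2023) and Ishikura and Karasuyama (2025), and to multiple fidelities by Maathuis et al. (2026) and Matsumoto et al. (2026). To our knowledge, the best bound obtainable from its inputs has not been studied.

Cheng et al. (2025) approximate the law of $f_*$ given $f(x)$ by exponential and gamma densities. They drop the entropy of $f_*$, which does not depend on the query, and their gamma version uses joint samples of $(f(x),f_*)$. Such methods fall outside our limits.

Butucea et al. (2018) and Arnold et al. (2020) found the maximum entropy law of an ordered pair with given absolutely continuous marginals. For such marginals, the value $L_*$ and the coupling in Appendix A.2 are theirs, in different notation. We give a direct proof that allows atoms, because $f_*$ can have atoms at $-\infty$ and at the best noiseless observation. Our contributions are the relation of this formula to CMES-IBO, the Gaussian constructions, the estimator (3), and Theorems 4.1–4.3.

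For general distributions, McAllester and Stratos (2020) show that distribution-free high-confidence lower bounds on the MI from $N$ samples are $O(\log N)$. Our mixture argument is in the spirit of theirs. It concerns bounds in expectation and gives an exact multiplicative limit on every problem, including those where $L$ is very small. Song and Ermon (2020) prove exponential growth of the variance for particular variational estimators. Theorem 4.2 covers all estimators in our setting. Its proof integrates the Cramér–Rao inequality, and its constant is the one in the entropy inequality of Stam (1959).

## 6 Conclusion

We identified the optimal bound based on the inputs of CMES-IBO over jointly Gaussian models, together with the limits imposed by non-negativity and by low variance. The results concern the value of the bound, and we make no claim about regret or empirical performance. They leave room for better bounds that use a specific kernel or joint samples of $(h_x,f_*)$. We also do not know whether Theorem 4.1 for $K\ge2$, or Theorem 4.2, holds in full when validity is required only for independent problems.

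## A Proof of Theorem 3.1

Let $D(u)=u-F(u)$. Since $\int_0^1\log u\,du=-1$,
$$L_*=-1-\int_0^1\log D(u)\,du.\tag{4}$$

### A.1 Lower Bound

By (1), it suffices to bound $\mathrm{MI}(V;U)$, which we may assume finite. Then $V$ given $U=y$ has a density $p(v|y)$ that vanishes for $v>y$. Let $P(v|y)$ be its CDF, and put $s(v,y)=P(v|y)/p(v|y)$ where $p(v|y)>0$. The variable $P(V|U)$ is uniform, so
$$\mathrm{MI}(V;U)=\mathbb E\log p(V|U)=-1-\mathbb E\log s(V,U).$$
Given $V=v$, the law of $U$ is $p(v|y)\,dF(y)$. Hence, for almost every $v$,
$$\mathbb E[s(V,U)\mid V=v]\le\int_{[v,1)}P(v|y)\,dF(y)=\Pr(V\le v\le U)=D(v).$$
Jensen's inequality and (4) give $\mathrm{MI}(V;U)\ge L_*$. Jensen's inequality applied to (2) gives $L_*\ge-\log(1-L)$.

In the example of Section 3.1, the density of $S$ given $f_*=t$ is proportional to $\phi(r)e^{r/\theta}$ on $r\le t$. Thus $p(v|y)>0$ for $v<y$, and $s(v,y)$ does not depend on $y$. Every step above is then an equality, so $\mathrm{MI}=L_*$.

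### A.2 An Optimal Coupling

Given an admissible $F$, we construct $V\le U$ with $V$ uniform, $U\sim F$ and $\mathrm{MI}(V;U)=L_*$. If $L_*=\infty$, take $U=F^{-1}(V)$, where $F^{-1}$ is the quantile function.

Suppose that $L_*<\infty$, so that $D>0$ almost everywhere. The function $D$ is right-continuous, vanishes at $0$ and $1$, and satisfies $D(b)-D(a)\le b-a$ for $a<b$. Consequently:

- if $D(a)>0$, then $1/D$ is bounded near $a$, so $\{D>0\}$ is open;
- if $D(a)=0$ and $a<1$, then $1/D$ is not integrable on any interval $(a,a+\varepsilon)$.

We next check that $D(y-)>0$ for $F$-almost every $y$. If $D(y-)=0$, then $F(y-)=F(y)=y$, so such points form a Lebesgue-null set. Write $U=F^{-1}(W)$ with $W$ uniform. Since $F(U-)\le W\le F(U)$, the variable $U$ can lie in that set only if $W$ does.

For $0<v\le y$, define
$$e(v,y)=\exp\Bigl(-\int_v^y\frac{dw}{D(w)}\Bigr).$$
Suppose that $D(y-)>0$, and let $a$ be the last zero of $D$ before $y$. Then $e(\cdot,y)$ vanishes up to $a$, tends to $0$ as $v\downarrow a$, and is locally Lipschitz on $(a,y]$. It is therefore a CDF on $(0,y]$, with density $e(v,y)/D(v)$. Draw $U\sim F$, and then draw $V$ from $e(\cdot,U)$.

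To see that $V$ is uniform, let $v$ lie in a component $(a,b)$ of $\{D>0\}$. For $y\in(v,b)$, the product rule gives
$$d_y[D(y)e(v,y)]=-e(v,y)\,dF(y).$$
Therefore
$$\int_{(v,b)}e(v,y)\,dF(y)=D(v)-D(b-)e(v,b).$$
The mass of $F$ at $b$ is $D(b-)$, and $e(v,y)=0$ for $y>b$. It follows that $\Pr(V\le v)=F(v)+D(v)=v$. This holds on a dense set, so $V$ is uniform. Finally,
$$\mathrm{MI}(V;U)=\mathbb E\log e(V,U)-\mathbb E\log D(V)=-1-\int_0^1\log D=L_*.$$

### A.3 Realization by Gaussian Processes

Let $h_x$ have the given law, and let $\xi$ be an independent standard normal variable. Obtain two independent uniform variables $W,W'$ as Borel functions of $\xi$. Build $V$ from $(h_x,W)$ as in Section 3.1. Then use $W'$ to draw $U$ from its conditional law given $V$ in the coupling above.

Put $n=C+2$ and $\omega=(h_x,\xi)\in\mathbb R^n$. Then $\overline Z_x^{-1}(U)=\tau(\omega)$ for a Borel function $\tau$ with values in $[-\infty,\infty)$. Almost surely, $\tau(\omega)\ge f(x)$ whenever $x$ is feasible.

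Let $\mathcal X$ be the disjoint union of $\{x\}$ and $\{w\in\mathbb R^n:\tau(w)>-\infty\}$. Add three idle constraints, so that there are $n+1$ in total. At the points $w$, define
$$f(w)=\tau(w),\qquad g_j(w)=z_j+\omega_j-w_j\ \ (j\le n),\qquad g_{n+1}(w)=z_{n+1}+\sum_{j\le n}(w_j-\omega_j).$$
These processes are jointly Gaussian, and $w$ is feasible exactly when $w=\omega$. Thus $f_*=\tau(\omega)$. Since $h_x\to V\to f_*$ is a Markov chain, $\mathrm{MI}\le\mathrm{MI}(V;U)=L_*$. Part (a) gives equality. ∎

## B Proof of Theorem 3.2

Let $B_m(u)$ be the fraction of $m$-element subsets of the samples in which every value $\overline Z_x(\tilde f_k)$ is at most $u$. Then
$$B_m(u)=\sum_{k=m}^K\frac{\binom{k-1}{m-1}}{\binom Km}\mathbf 1\{U_{(k)}\le u\},\qquad \mathbb EB_m(u)=F(u)^m.$$
The $m$-th term of (3) is
$$T_m=\frac1m\int_{m^2/K}^1B_m(u)u^{-m}\,du\ge0.$$
Since $\rho\le1$, its mean lies between $\Lambda_m/m-m/K$ and $\Lambda_m/m$. Summing over $m$ gives the bounds on $\mathbb E\alpha_M$.

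Let $J$ be the size of the intersection of two independent uniform $m$-element subsets of $\{1,\dots,K\}$. For $a\ge1$,
$$\mathbb Ea^J=\sum_j(a-1)^j\,\mathbb E\binom Jj\le\sum_j(a-1)^j\binom mj\Bigl(\frac mK\Bigr)^j\le\Bigl(1+\frac{am}K\Bigr)^m.$$
If $F(u)=0$, then $B_m(u)=0$ almost surely. Otherwise, use $\mathbb EB_m(u)^2=\mathbb EF(u)^{2m-J}$ and $a=1/F(u)$. For $u\ge m^2/K$, this gives
$$\mathbb V[B_m(u)u^{-m}]\le\Bigl(\rho^2+\frac{\rho m}{Ku}\Bigr)^m-\rho^{2m}\le\Bigl(1+\frac m{Ku}\Bigr)^m-1\le(e-1)\frac{m^2}{Ku}.$$
By Minkowski's integral inequality, $T_m$ has standard deviation at most $2\sqrt{(e-1)/K}<\sqrt{7/K}$. The standard deviation of $\alpha^{\rm IBO}$ is at most $\sqrt{2/K}$, because $\mathbb E\log^2U\le\mathbb E\log^2V=2$. Adding the $M$ standard deviations proves the variance bound. Chebyshev's inequality gives the convergence, including when $L_*=\infty$. ∎

## C Proof of Theorem 4.1

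**Upper bound.** Fix a problem with CDF $F$, and fix $\lambda\in(0,1)$. For $n\ge2$, the function
$$F_n(u)=\lambda F(u)+(1-\lambda)u^n\mathbf 1\{u\ge u_0\}$$
is admissible. Let $\mathbb E_n$ denote expectation in the problem that Theorem 3.1(b) provides for $F_n$. The estimator uses the same function $\psi$ in both problems. Non-negativity and validity give
$$\lambda^K\mathbb E\psi\le\mathbb E_n\psi\le\int_0^1-\log\bigl(1-F_n(u)/u\bigr)\,du.$$
Since $1-F_n(u)/u\ge(1-\lambda)(1-u)$, dominated convergence applies as $n\to\infty$. We obtain
$$\lambda^K\mathbb E\psi\le\int_0^1-\log(1-\lambda\rho(u))\,du\le-\log(1-\lambda)\int_0^1\rho(u)\,du.$$
The last step uses the convexity of $r\mapsto-\log(1-\lambda r)$ on $[0,1]$. Optimizing over $\lambda$ gives $\mathbb E\psi\le c_KL$.

**Attainment.** We have $\mathbb E\psi_K=c_K\Lambda_K$. By the definition of $c_K$, the inequality $c_K\rho^K\le-\log(1-\rho)$ holds on $[0,1]$. Hence $\mathbb E\psi_K\le L_*$, and $\psi_K$ is valid. If $C=0$ and $f_*=\max\{f(x),t\}$, then $\rho(u)=\mathbf 1\{u\ge\overline Z_x(t)\}$, so $\Lambda_K=L$.

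**Asymptotics.** Substituting $\lambda=1-e^{-s}$ gives $c_K=\inf_{s>0}b(s)$, where $b(s)=s(1-e^{-s})^{-K}$. The choice $s=\log(K\log K)$ gives the upper estimate.

For the lower estimate, use
$$b(s)\ge s+Kse^{-s}\ge1+\log(Ks).$$
This suffices for $s\ge\log K$. For large $K$, the middle expression is at least $\frac32\log K$ on $[\frac12\log K,\log K]$, and at least $\sqrt K$ on $[1,\frac12\log K]$. For $s\le1$, we have $b(s)\ge(1-1/e)^{1-K}$. ∎

## D Proof of Theorem 4.2

### D.1 Upper Bound

Fix a problem with CDF $F$. For $\theta\ge0$ and standard normal $\xi$, let $F_\theta$ be the CDF of $F^{-1}(\Phi(\xi+\theta))$. Then $F_0=F$. Since $F^{-1}(w)\ge w$, we have $F_\theta(u)\le\Phi(\Phi^{-1}(u)-\theta)$, so $F_\theta$ is admissible. Realize it by Theorem 3.1(b), and let $m(\theta)$ be the mean of $\psi$ in that problem.

For $\theta>0$, Jensen's inequality gives
$$\log\bigl(\Phi(\xi)-\Phi(\xi-\theta)\bigr)\ge\log\theta+\int_0^1\log\phi(\xi-r\theta)\,dr.$$
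By validity and (4),
$$m(\theta)\le-1-\mathbb E\log\bigl(\Phi(\xi)-\Phi(\xi-\theta)\bigr)\le-1-\log\theta+\frac12\log(2\pi e)+\frac{\theta^2}6.\tag{5}$$

We can write $m(\theta)=\mathbb E\,\Gamma(\xi_1+\theta,\dots,\xi_K+\theta)$, where the $\xi_k$ are independent standard normal variables and $\Gamma$ is a fixed function. It is square-integrable under the standard Gaussian law, so we may differentiate the Gaussian density under the expectation:
$$m'(\theta)=\mathrm{Cov}\Bigl(\Gamma(\xi_1+\theta,\dots,\xi_K+\theta),\sum_k\xi_k\Bigr).$$
Therefore $|m'(\theta)|\le\sqrt{v/K}\,\sqrt K=\sqrt v$, and $m(0)\le m(\theta)+\theta\sqrt v$. Taking $\theta=v^{-1/2}$ in (5) proves the bound.

### D.2 Lower Bound

Fix $R>0$. Define $w$ on $[0,1]$ by
$$w(1/2)=0,\qquad w'(u)=\min\{1/\phi(\Phi^{-1}(u)),R\}.$$
Then $|w|\le R/2$, $\mathbb Ew(V)=0$ and $\mathbb Ew(V)^2\le1$. Moreover, $\ell_R=\int_0^1\log w'$ increases to $\frac12\log(2\pi e)$ as $R\to\infty$.

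In any problem, put $\delta=\mathbb Ew(U)=\int_0^1w'D\ge0$. For $\kappa>0$, integrate the inequality $-\log D\ge1+\log(\kappa w')-\kappa w'D$. By (4),
$$L_*\ge(b-\kappa\delta)_+,\qquad b=\log\kappa+\ell_R.$$
Let $\bar w$ be the average of the values $w(\overline Z_x(\tilde f_k))$, and define
$$\psi=(b-\kappa\bar w)_+-\kappa R/\sqrt K.$$
This estimator is valid, because $\mathbb E|\bar w-\delta|\le R/\sqrt K$. When $C=0$ and $f_*=f(x)$, its mean is at least $b-\kappa R/\sqrt K$.

Fix $\eta\in(0,1)$ and take $\kappa=(1-\eta)\sqrt v$, with $v$ large enough that $b>0$. We bound the variance in two cases.

- Suppose $\delta\le2b/\kappa$. The difference $w(U)-w(V)$ lies in $[0,R]$ and has mean $\delta$, so $w(U)$ has standard deviation at most $1+\sqrt{R\delta}$. Hence $\mathbb V[\psi]\le\kappa^2(1+\sqrt{2Rb/\kappa})^2/K$. This is at most $v/K$ for all $v$ above a threshold depending only on $R$ and $\eta$.
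- Suppose $\delta>2b/\kappa$. The positive part in $\psi$ vanishes unless $\bar w<\delta-b/\kappa$. Hoeffding's inequality gives $\mathbb V[\psi]\le(b+\kappa R)^2\exp(-2Kb^2/(\kappa R)^2)$. This is at most $v/K$ for all large $K$, uniformly over problems.

For large $v$, it follows that $\liminf_KA(K,v)\ge\frac12\log v+\log(1-\eta)+\ell_R$. Since $R$ and $\eta$ are arbitrary, the claim follows. ∎

## E Proof of Theorem 4.3

We use the standard inequality
$$\mathrm{MI}(X;Y)\le\mathbb E\log\frac{p(Y|X)}{q(Y)},\tag{6}$$
which holds for any density $q$.

We also use the following device. If $\xi$ is standard normal, then $E=-\log(1-\Phi(\xi))$ is standard exponential. For a constant $a>0$, the condition $a\le E$ is the Gaussian constraint $\xi-\Phi^{-1}(1-e^{-a})\ge0$. Wherever we do not specify a constraint, we set it to a constant above its threshold.

### E.1 Part (a)

Fix $t$, and put $\gamma=\overline Z_x(t)$ and $S=f(x)$. We may assume that $\gamma>0$. Let $\chi$ be the indicator that $x$ is feasible. Define
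$$(b,J)=\begin{cases}\bigl(t,\ \chi\,(S-t)_+\bigr)&\text{if }t>-\infty,\\ \bigl(0,\ \chi\max\{S,1\}\bigr)&\text{if }t=-\infty.\end{cases}$$
In both cases, $\Pr(J=0)=\gamma$.

Fix $\varepsilon\in(0,1)$ and $n\ge1$. Take independent standard normal variables $\xi,\zeta$, independent of $h_x$, and obtain $E$ from $\xi$ as above. Add two constraints, one driven by $\xi$ and one by $\zeta$, both idle at $x$. The domain consists of $x$ and the following points:

1. For each $a>0$, a point with objective $b+e^{na}(S-b)$, the same original constraint values as $x$, and the condition $a\le E$.
2. For each $a>0$, a point with objective $b+e^{na}$ and the conditions $a\le E$ and $\zeta\ge\Phi^{-1}(\varepsilon)$.
3. If $t>-\infty$, one point with objective $t$ that is always feasible.
4. If $t=-\infty$, for each $a>0$, a point with objective $e^{na}$ and the constraints of item 1.

Each process depends on its own Gaussian variable, so this problem is independent. Put $J'=\max\{J,\mathbf 1\{\zeta\ge\Phi^{-1}(\varepsilon)\}\}$. Then
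$$f_*=t\quad\text{if }J'=0,\qquad f_*=b+e^{nE}J'>t\quad\text{otherwise}.$$

Let $I=\mathbf 1\{J'=0\}$. It is a function of $f_*$, with $\Pr(I=1)=\varepsilon\gamma$ and
$$\mathrm{MI}(h_x;I)=H_b(\varepsilon\gamma)-\gamma H_b(\varepsilon)=-\varepsilon\gamma\log\gamma+O(\varepsilon^2).$$
Given $I=0$, observing $f_*$ is equivalent to observing $\log J'+nE$, where $E$ is independent of $(h_x,J')$. Apply data processing and (6) with
$$q(y)=(n+\sqrt n)^{-1}\exp(-y_+/n-y_-/\sqrt n).$$
This gives
$$\mathrm{MI}(h_x;f_*\mid I=0)\le\log(1+n^{-1/2})+n^{-1/2}\,\mathbb E\bigl[|\log J'|\bigm|I=0\bigr].$$
The expectation is finite because $S$ is a nondegenerate Gaussian, and it does not depend on $n$. So the right side tends to $0$ as $n\to\infty$.

Non-negativity and validity imply $\varepsilon\gamma\,\psi(t)\le\mathrm{MI}$. By the chain rule, letting $n\to\infty$ gives
$$\varepsilon\gamma\,\psi(t)\le-\varepsilon\gamma\log\gamma+O(\varepsilon^2).$$
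Divide by $\varepsilon\gamma$ and let $\varepsilon\to0$. ∎

### E.2 Part (b)

**A convex change of scale.** For $y<0$, let $\Psi_0(y)=\Phi^{-1}(e^y)$. Put
$$r(t)=\frac{\Phi(t)}{\phi(t)}=\int_0^\infty e^{ts-s^2/2}\,ds.$$
Then $\Psi_0'=r\circ\Psi_0$ and $(\log\Psi_0')'=r'\circ\Psi_0$. Since $r'$ is positive and increasing, $\log\Psi_0'$ is increasing and convex.

Fix $t_0>0$ and let $y_0=\log\Phi(t_0)$. Let $\Psi=\Psi_0$ on $(-\infty,y_0]$, and extend it by continuing $\log\Psi'$ along its tangent at $y_0$. Then $\Psi$ is an increasing bijection of $\mathbb R$, and $\log\Psi'$ is increasing and convex. For $a\ge0$, define
$$T_a(s)=\Psi(\Psi^{-1}(s)+a).$$
Its derivative is $\Psi'(y+a)/\Psi'(y)$ at $y=\Psi^{-1}(s)$, which is nondecreasing in $y$. Hence $T_a$ is convex. It is also increasing in $a$, and $T_0$ is the identity.

**The problem.** Put $\kappa=\lambda/(1-\lambda)$. Let $S,\xi$ be independent standard normal variables, and obtain $E$ from $\xi$. On $\mathcal X=\mathbb R\times[0,\infty)$, define
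$$f(s,a)=T_a(s)+T_a'(s)(S-s).$$
For $a>0$, impose the single constraint $\kappa a\le E$. The query is $x=(0,0)$, where $f(x)=S$ and the constraint is idle. This problem is independent. A convex function is the maximum of its tangents, so
$$f_*=T_{E/\kappa}(S)=\Psi(X+E/\kappa),\qquad X=\Psi^{-1}(S).$$

**The information.** Let $X_0=\log\Phi(S)$. If $S\le t_0$, then $X=X_0$. Otherwise,
$$y_0<X_0<0,\qquad y_0<X\le y_0+(S-t_0)/r(t_0).$$
Thus $\mathbb E|X-X_0|\to0$ as $t_0\to\infty$.

Since $-X_0$ is standard exponential, $X_0+E/\kappa$ has density $q(y)=\lambda\exp(-y_--\kappa y_+)$. Its entropy is $1-\log\lambda$, and $\log q$ is Lipschitz. By (6),
$$\mathrm{MI}\le\log\kappa-1-\mathbb E\log q(X+E/\kappa)\longrightarrow\log(\kappa/\lambda)=-\log(1-\lambda).\tag{7}$$
For $t\le t_0$,
$$\Pr(f_*\le t)=\Pr\bigl(X_0+E/\kappa\le\log\Phi(t)\bigr)=\lambda\Phi(t).\tag{8}$$
So $\rho=\lambda$ on $(0,\Phi(t_0)]$, and $L\to\lambda$. Together, (7) and Theorem 3.1(a) give $\mathrm{MI}\to-\log(1-\lambda)$.

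**The constant $c_K$.** Let $\psi\ge0$ be valid on these problems, and let $S_1,\dots,S_K$ be independent standard normal variables. By (8),
$$\lambda^K\,\mathbb E\bigl[\psi(S_1,\dots,S_K)\mathbf 1\{\max_kS_k\le t_0\}\bigr]\le\mathrm{MI}.$$
Let $t_0\to\infty$, use (7), and optimize over $\lambda$. This gives $\mathbb E\psi(S_1,\dots,S_K)\le c_K$. The estimator $\psi_K$ attains this value, because $\rho\equiv1$ when $f_*=f(x)$. ∎

### E.3 Part (c)

Maximizing over $s$ gives $f_*=\beta^{-1}\log(e^{\beta S}+e^{\beta R})$. Put
$$X=S-R,\qquad \Delta=f_*-R=\beta^{-1}\log(1+e^{\beta X}),\qquad a_\beta=\frac{e^{-\beta^2}}{\beta\sqrt{4\pi}}.$$
We show that both MI and $L$ are asymptotic to $a_\beta$.

**Upper bound on the MI.** Given $S$, the value $f_*$ is an increasing function of $R$ with derivative $e^{-\beta\Delta}$. Its conditional density at the realized value is therefore $\phi(R-2\beta)e^{\beta\Delta}$. Using (6) with $q(y)=\phi(y-2\beta)$,
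$$\mathrm{MI}\le\mathbb E[\Delta(R-\beta+\Delta/2)].$$
Write $R=(S+R)/2-X/2$. The first term has mean $\beta$ and is independent of $X$. Hence
$$\mathrm{MI}\le\frac12\mathbb E[\Delta(\Delta-X)]=\frac{\mathbb E\,k(\beta X)}{2\beta^2},\qquad k(y)=\log(1+e^y)\log(1+e^{-y}).$$
We have $k(y)e^{-y}\le y_-+\log2$. The density of $X$ at $s$ is $(4\pi)^{-1/2}e^{-\beta^2-\beta s-s^2/4}$. Therefore
$$\mathrm{MI}\le\frac{e^{-\beta^2}}{2\beta^2\sqrt{4\pi}}\int_{\mathbb R}(\beta s_-+\log2)e^{-s^2/4}\,ds=a_\beta\Bigl(1+\frac{\sqrt\pi\log2}\beta\Bigr).$$

**Lower bound on $L$.** Let $S'$ be a standard normal variable independent of $(S,R)$. Since $-\log u\ge1-u$, we have $L\ge\Pr(S'>f_*)$. On the event $X\le-\beta/2$, we have $\Delta\le\varepsilon:=\beta^{-1}e^{-\beta^2/2}$. If instead $X>-\beta/2$ and $S'-R>\varepsilon$, then $S+S'-2R>-\beta/2$. Thus
$$L\ge\Pr(S'-R>\varepsilon)-\Pr(S+S'-2R>-\beta/2).$$
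The first term equals $\Phi(-(2\beta+\varepsilon)/\sqrt2)=(1+o(1))a_\beta$. Since $S+S'-2R\sim\mathcal N(-4\beta,6)$, the second term is at most $e^{-49\beta^2/48}=o(a_\beta)$.

Hence $(1-o(1))a_\beta\le L\le\mathrm{MI}\le(1+o(1))a_\beta$, and $\mathrm{MI}/L\to1$. ∎
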